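# Finding a Maximum Density Cycle with Real Weights in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $G=(V,E)$ be a directed graph with $n$ vertices, $m$ arcs and no isolated vertex. Each arc $e$ has a real weight $w_e$ and a real size $t_e$. The density of a directed cycle is its total weight divided by its total size. We assume that $G$ has a directed cycle and that every directed cycle has positive size, and we look for one of maximum density. With unit sizes this is the maximum mean cycle problem. In general it is the cost-to-time ratio cycle problem.

We solve the problem with $m^{1+o(1)}$ arithmetic operations and comparisons, whatever the numbers are. The algorithm is randomized and is correct with high probability. It also maximizes a ratio of two real affine functions over the feasible flows of a network, provided that the denominator is positive and that capacities and demands are polynomially bounded integers.

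The question is suggested by Goldberg's paper on maximum density subgraphs [9]. For integer weights, binary search reduces his ratio problem to logarithmically many linear ones. For real weights he uses the technique of Megiddo [19], which squares the running time. Must a ratio objective cost polynomially more than a linear one when the data are real? We show that for cycles, paths and assignments it need not. We do not treat the subgraph problem itself.

For cycles with polynomially bounded integer data, Lawler's binary search [15] and the shortest path algorithm of [3] take near-linear time. Bounds independent of the numbers have been much larger. Karp [14] obtained $O(nm)$ for unit sizes. For general sizes, the work of Megiddo [19, 20] and of Bringmann, Hansen and Krinninger [7] led to the $\tilde O(nm)$ bound of Karczmarz and Sankowski [13]. We know of no better bounds. Hair, Li, Li and Zhang [11] recently computed shortest paths with real lengths in time $m^{1+o(1)}$. This tests one guess for the density, but Megiddo's technique applied to such a test gives only $m^{2+o(1)}$.

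Our algorithm never tests a guess exactly. It keeps a polynomially bounded slack on every arc, and a data structure supplies a guess that is never too large. One slack is changed at random, in a direction determined by the guess, and an arc is deleted when its slack becomes large. A martingale argument shows that a best cycle is likely to survive until all remaining cycles have the same density.

The logarithmic potential and the steps along unbalanced cuts come from van den Brand et al. [5]; see also Li [16]. Sampling an edge in place of a long update appears in [4]. The data structure builds on [5, 10, 12, 18, 21, 22], as indicated below. Our contributions are the one-sided test of Section 2, its use in Section 3, and the maintenance of real labels in Section 4.

We count operations $+,-,\times,/$ and comparisons on reals, and make no claim about bit complexity. Random choices with given real probabilities are simulated by coin flips and comparisons.

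## 2. Testing a Guess

A *potential* is a vector $y$ on the vertices, and $(\nabla y)_e=y(\mathrm{head}\ e)-y(\mathrm{tail}\ e)$. For a vector $x$ on the arcs, $\partial x$ is the vector of net inflows, so that $x\cdot\nabla y=\partial x\cdot y$.

Give each arc a *capacity* $u_e>0$ and a *label* $a_e\in\mathbb R^2$, and give each vertex a real *mass* $\omega(v)$. For $\theta\in\mathbb R^2$, let $a(\theta)$ be the vector with entries $\theta\cdot a_e$. Put
$$\|z\|=\sum_e u_e|z_e|,\qquad \mathrm{opt}(\theta)=\min_y\|a(\theta)+\nabla y\|.$$
A *sample of $z$ with bound $C>0$* is a random vector $\Delta$ that has at most one nonzero entry and satisfies $\|\Delta\|\le1$ and $\mathbb E\Delta=z/C$.

The following data structure is built in Section 4.

**THEOREM 1** Fix an integer $h\ge1$. Consider a graph of size $O(m)$ with capacities between $m^{-O(1)}$ and $m^{O(1)}$. It undergoes $T\le m^2$ adaptively chosen arc insertions, arc deletions, changes of a mass, and queries. At each query, the masses sum to zero on every connected component. For some $K=m^{o(1)}$ we can support the following.

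(a) *Balance test.* Either certify that $|\omega\cdot y|\le\|\nabla y\|/(4K)$ for all $y$, or return a sample of some $\nabla y$ with a bound $C$ such that $\omega\cdot y\ge C/K^2$.

(b) *Fit.* Maintain implicit potentials $y_\theta$, linear in $\theta$, and a seminorm $C$ such that for all $\theta$
$$\|a(\theta)+\nabla y_\theta\|\le C(\theta)\le K\,\mathrm{opt}(\theta).$$
The linear form $\omega\cdot y_\theta$ is explicit, and $C$ is an explicit sum of $O(h)$ absolute values of linear forms. If $C(\theta)>0$, we can draw a sample of $a(\theta)+\nabla y_\theta$ with bound $C(\theta)$.

These guarantees fail with probability at most $1/m$. The expected time before a failure is $(m+T)m^{1/h+o(1)}$. Samples use fresh randomness.

We apply this to a subgraph of $G$, whose arcs we call *live*. The labels are $a_e=(t_e,w_e)$ and the masses are $\omega=\partial u$. Every circulation $x$ on the live arcs satisfies, for all $\theta$ and $y$,
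$$(x-u)\cdot(a(\theta)+\nabla y)=x\cdot a(\theta)-u\cdot a(\theta)-\omega\cdot y.\tag{1}$$

Let $D$ be the maximum density, and let $x^*$ be the incidence vector of a fixed cycle of that density. Assume for now that this cycle is live. A guess $g$ for $D$ corresponds to $\theta=(g,-1)$. Put $\theta^*=(D,-1)$, so that $x^*\cdot a(\theta^*)=0$. Since $a(\theta^*)=Dt-w$ has no negative cycle, there is a potential $y^*$ with
$$z^*=a(\theta^*)+\nabla y^*\ge0,\qquad x^*\cdot z^*=0.\tag{2}$$

Define the linear form
$$\Gamma(\theta)=u\cdot a(\theta)+\omega\cdot y_\theta,$$
and call $\theta$ *plausible* if $\Gamma(\theta)\ge C(\theta)/(2K)$. The function $\Gamma-C/(2K)$ is concave, so the plausible guesses $g$ form a closed interval, which we can compute explicitly.

The *lowest plausible guess* is $\theta=(g,-1)$, where $g$ is the left end of this interval. If the interval is unbounded below, we take $\theta=(-1,0)$, which is then plausible by homogeneity and continuity.

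**THEOREM 2** Suppose that $x^*$ is live and that the balance test gives its certificate. Then $\theta^*$ is plausible, and the lowest plausible guess $\theta$ satisfies $x^*\cdot a(\theta)\le0$. If also $C(\theta)=0$, then every live directed cycle has density $D$.

**PROOF** Apply (1) to $x^*,\theta^*,y^*$. By (2) this gives $\|z^*\|=u\cdot a(\theta^*)+\omega\cdot y^*$. Hence
$$\Gamma(\theta^*)=\|z^*\|+\omega\cdot(y_{\theta^*}-y^*)\ge\|z^*\|-\frac{C(\theta^*)+\|z^*\|}{4K}\ge\frac{C(\theta^*)}{2K},$$
where the last step uses $\|z^*\|\ge\mathrm{opt}(\theta^*)\ge C(\theta^*)/K$. So $\theta^*$ is plausible.

If $\theta=(g,-1)$, then $g\le D$ and $x^*\cdot a(\theta)=(g-D)\,t\cdot x^*\le0$. If $\theta=(-1,0)$, then $x^*\cdot a(\theta)=-t\cdot x^*<0$.

Suppose that $C(\theta)=0$. Then $a(\theta)+\nabla y_\theta=0$, and (1) gives $x\cdot a(\theta)=\Gamma(\theta)\ge0$ for every live circulation $x$. Taking $x=x^*$ forces $\theta=\theta^*$ and $\Gamma(\theta)=0$. Thus $x\cdot(Dt-w)=0$ for every live cycle $x$. ∎

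## 3. The Algorithm

Each live arc has a slack $s_e$ and the capacity $u_e=1/s_e$. Put $\eta=1/(2K^2)$.

```
s_e ← 1 for every arc e;  all arcs are live;
repeat
  run the balance test;
  if it returns a sample then Δ ← that sample
  else
    begin
      θ ← lowest plausible guess (abort if there is none);
      if C(θ) = 0 then return any live directed cycle
                       (abort if there is none);
      Δ ← sample of a(θ) + ∇y_θ with bound C(θ)
    end;
  if Δ has a nonzero entry, on arc e, then
    begin
      s_e ← max(1, s_e + ηΔ_e);
      if s_e ≥ m² then delete e
    end
```

An iteration changes at most one capacity and two masses. It therefore makes $O(1)$ calls to the data structure.

**THEOREM 3** Let $T_0=10\,m(1+\ln 2m^2)/\eta^2$. With probability at least $9/10-o(1)$, the algorithm returns a maximum density cycle within $T_0$ iterations.

**PROOF** Let a deleted arc keep its last slack, and put
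$$\Phi=\sum_{e\in E}\Big(x^*_es_e+\ln\frac{2m^2}{s_e}\Big).$$
Since $|\Delta_e|\le s_e$, all slacks stay below $2m^2$. So every term is nonnegative. The initial value $\Phi_0$ is at most $m(1+\ln2m^2)$.

Stop the process when the algorithm returns, an arc of $x^*$ is deleted, or the data structure fails. We claim that before this time every sample satisfies
$$(x^*-u)\cdot\mathbb E\Delta\le-1/K^2.\tag{3}$$
For a sample from the balance test, (1) with $\theta=0$ shows that the left side is $-\omega\cdot y/C$. For the other kind, the left side is $(x^*\cdot a(\theta)-\Gamma(\theta))/C(\theta)$, which is at most $-1/(2K)$ by Theorem 2. We may assume $K\ge2$, so (3) holds in both cases.

We have $-\ln(1+\xi)\le-\xi+\xi^2$ for $|\xi|\le1/2$. Raising a slack from below $1$ to $1$ does not increase $\Phi$, because $x^*_e\le1$. The expected change of $\Phi$ in an iteration is therefore at most
$$-\eta/K^2+\eta^2=-\eta^2.$$

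It follows that the expected number of completed iterations is at most $\Phi_0/\eta^2\le T_0/10$. If an arc of $x^*$ is deleted, then $\Phi\ge m^2$. As $\Phi$ is a nonnegative supermartingale, this has probability at most $\Phi_0/m^2=o(1)$. Markov's inequality and Theorem 2 complete the proof. ∎

## 4. The Running Time

We now prove Theorem 1. Directions of arcs serve only to fix signs here, so we speak of edges. Loops and parallel edges are allowed, and $\delta S$ is the set of edges with exactly one end in $S$.

Scaling the capacities and rounding them up changes norms by a factor of at most $2$. We therefore assume that capacities are positive integers with sum $m^{O(1)}$. All asymptotic notation refers to $m$, even on smaller graphs, and $\gamma=2^{O(\log^{3/4}m)}$ is sufficiently large.

We use the following results on graphs with $M$ edges. The numbers in (F3)–(F5) are polynomially bounded integers, and those three algorithms are deterministic.

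* **(F1)** [1] Given positive lengths $\ell$ and capacities $u$, one can find in near-linear time a maximal spanning forest $T$ with $\sum_eu_e\,\mathrm{dist}_T(e)\le\alpha\sum_eu_e\ell_e$, where $\alpha=\log^{O(1)}m$. Here $\mathrm{dist}_T(e)$ is the distance in $T$ between the ends of $e$. Capacities are handled by duplicating edges.
* **(F2)** [2] In near-linear time one can draw a subgraph with capacities $u'$ such that $\mathbb Eu'_e=u_e$. With high probability it has $O(\log m)$ edges per nonisolated vertex and preserves all cuts within a factor of $2$.
* **(F3)** [6] Maximum flows and minimum cuts can be found in time $M^{1+o(1)}$.
* **(F4)** [5] Given a network undergoing arc deletions and a threshold, one can report after each deletion whether some feasible flow has cost at most the threshold. The total time is $M^{1+o(1)}$.
* **(F5)** [8, 17] Given vertex volumes $d$, call a set $A$ *$\psi$-expanding* if every $S\subseteq A$ with $d(S)\le d(A)/2$ sends at least $\psi\,d(S)$ edges to $A\setminus S$. In almost-linear time one can partition the vertices into $\varepsilon2^{-O(\sqrt{\log m})}$-expanding sets, cutting at most $\varepsilon d(V)$ edges.

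### 4.1 Random potentials

The first lemma adapts the tree distributions of Räcke [21] and Mądry [18]. In it, capacities may be any reals that are at least $1$.

**LEMMA 1** In time $Mm^{o(1)}$ we can draw an integer matrix $Y$ that maps edge vectors to potentials and can be applied in the same time. Put $R=I+\nabla Y$. There is an event $\mathcal E$ of probability at least $9/10$ on which $R\nabla=0$, and
$$\mathbb E\big[\|R\mathbf 1_f\|\,\mathbf 1_{\mathcal E}\big]\le\gamma u_f\quad\text{for every edge }f.$$

**PROOF** Put $k=\lceil2^{\sqrt{\log m}}\rceil$. Start with $\pi_f=1$ for every edge, and repeat the following $k$ times. Apply (F1) with $\ell_f=\pi_f/u_f$. The *load* $L_f$ of $f\in T$ is the capacity of the cut that $f$ defines, so
$$\sum_{f\in T}\pi_fL_f/u_f\le\alpha\sum_f\pi_f.$$
Call $f$ *overloaded* if $L_f>\alpha ku_f$. For every other $f\in T$, multiply $\pi_f$ by $1+L_f/(\alpha ku_f)$.

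A round multiplies $\sum\pi_f$ by at most $1+1/k$, so this sum stays below $3M$. Hence each round has at most $3M/k$ overloaded edges. Also, the loads of $f$ in the rounds where it is not overloaded sum to at most $\alpha ku_f\log_23M$.

Choose one round uniformly. In each tree of $T$, take the subtree spanned by the overloaded edges. Its *portals* are the ends of those edges and its branch vertices. On each path between consecutive portals, remove an edge of least load. This removes all overloaded edges. Root each remaining tree at its portal, or anywhere if it has none, and call the resulting forest $F$.

The set below an edge $f\in F$ is bounded in $T$ by $f$ and by at most one removed edge, whose load is no larger. So its cut has capacity at most $2L_f$.

Given an edge vector $z$, let $y^1$ vanish at the roots and make $z'=z+\nabla y^1$ vanish on $F$. For $z=\mathbf 1_f$, the preceding bounds give $\mathbb E\|z'\|\le u_f\log^{O(1)}m$.

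Contract $F$, discard loops, and apply (F2). This leaves $O((M/k)\log m)$ edges. Recursively obtain a potential $y^2$ from $z'$ on this graph, and set $Yz=y^1+y^2$. Let $\mathcal E$ be the event that all calls to (F2) succeed. We abandon the recursion if one of them returns too many edges.

On $\mathcal E$ connected components are preserved, so $R\nabla=0$ by induction. Cuts are also preserved, and summing over the level sets of $y^2$ gives
$$\|\nabla y^2\|_u\le2\|\nabla y^2\|_{u'}\le2\|z'+\nabla y^2\|_{u'}+2\|z'\|_{u'}.$$
Thus each level of recursion multiplies the bound on the expectation by $\log^{O(1)}m$. There are $O(\sqrt{\log m})$ levels. ∎

### 4.2 Fitting labels under deletions

With real labels, one deletion can reduce $\mathrm{opt}(\theta)$ by an arbitrary factor. We prepare for this by setting a few edges aside in advance. For an edge vector $z$, define
$$\nu_j(z)=\min_{y,\ |J|\le j}\ \sum_{e\notin J}|(z+\nabla y)_e|.$$

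**LEMMA 2** Given edge vectors $z,z'$ and an integer $j\ge0$, in time $Mm^{o(1)}$ we can find a number $g_0$, a potential $y$ and a set $X$ of $O(\gamma j)$ edges such that, with probability at least $1-m^{-10}$,
$$\max_{e\notin X}|(z+g_0z'+\nabla y)_e|\le10\gamma\min_g\nu_j(z+gz').$$

**PROOF** Put $q=\lceil5\gamma j\rceil$. If $M\le3q$, let $X$ contain all edges. Otherwise apply Lemma 1 with unit capacities, and put $p=Rz$ and $r=Rz'$.

Let the minimum on the right be $\nu$, attained at $g^\circ$. Split the optimal residual into its part on $J$ and the rest. On $\mathcal E$, the vector $p+g^\circ r$ is the sum of the images of these two parts under $R$. Since $R$ is integral, the first image has at most $\sum_{f\in J}\|R\mathbf 1_f\|$ nonzero entries. By Markov's inequality, with probability at least $1/2$ there is a set $Z$ of at most $q$ edges such that
$$|p_e+g^\circ r_e|\le5\gamma\nu\quad\text{for }e\notin Z.$$

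Take the $2q+1$ edges with the largest $|r_e|$, and let $\rho$ be the least of these values. If $\rho=0$, put $g_0=0$. Otherwise let $g_0$ be the median of $-p_e/r_e$ over these edges. At least $q+1$ of these ratios are as far from $g^\circ$ as $g_0$ is, and one of them belongs to an edge outside $Z$. In both cases $|g_0-g^\circ|\rho\le5\gamma\nu$.

Put the $2q$ edges with the largest $|r_e|$ into $X$. All but $q$ of the others satisfy $|p_e+g_0r_e|\le10\gamma\nu$. Add to $X$ the $q$ others for which this quantity is largest, and take $y=Y(z+g_0z')$. Repeat $O(\log m)$ times and keep the best result. ∎

**LEMMA 3** Given a labeled graph $H$ with $M\ge m^{\Omega(1)}$ edges and an integer $\tau\ge0$, we can choose a set $X$ of $O(\gamma^2\tau)$ edges with the following property. Let at most $\tau$ edges be deleted adaptively. Write $H'$ for the current graph and $F=H'-X$. We maintain explicit potentials $y_\theta$, linear in $\theta$, and a sum $C$ of two absolute values of linear forms, such that
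$$\|a(\theta)+\nabla y_\theta\|_F\le C(\theta)\le200\gamma\,\mathrm{opt}_{H'}(\theta)\quad\text{for all }\theta.$$
They change $O(\log m)$ times. The expected total time is $Mm^{o(1)}$, and the failure probability is at most $2m^{-10}$.

**PROOF** Apply Lemma 2 to $a(1,0)$ and $a(0,1)$ with $j=\tau$. This gives $g_0$, a set $X_1$, and a largest residual $\mu_1$ outside $X_1$. Apply it again to $a(0,1)$ and $0$ with $j=\tau+|X_1|$, obtaining $X_2$ and $\mu_2$. Put $X=X_1\cup X_2$.

Use coordinates $\theta=p(1,g_0)+q(0,1)$. Then $|p|\mu_1\le10\gamma\,\nu_\tau(a(\theta))$. Subtracting the first fit from an optimal residual for $\theta$ gives
$$|q|\,\nu_{\tau+|X_1|}(a(0,1))\le\nu_\tau(a(\theta))+M|p|\mu_1.$$
Consequently
$$\mu(\theta):=\frac{|p|\mu_1+|q|\mu_2}{120\gamma^2M}\le\nu_\tau(a(\theta))\le\mathrm{opt}_{H'}(\theta),\tag{4}$$
whichever edges are deleted.

We keep a basis $\theta^1,\theta^2$, potentials $y^1,y^2$, and numbers $N_1,N_2$ such that
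$$N_i\ge\|a(\theta^i)+\nabla y^i\|_F,\qquad N_i\ge\mu(\theta^i).$$
For $\theta=\beta_1\theta^1+\beta_2\theta^2$ we set $y_\theta=\beta_1y^1+\beta_2y^2$ and $C(\theta)=|\beta_1|N_1+|\beta_2|N_2$. Initially we use the two fits above, with $N_i$ equal to $\mu_i$ times the total capacity.

Put $\varepsilon=1/(100\gamma)$. Choose $O(\gamma)$ vectors on $\{C=1\}$ so that every point of this set is within $C$-distance $\varepsilon/2$ of one of them. For each chosen $\theta$, duality gives
$$\mathrm{opt}_F(\theta)=\max\{x\cdot(a(\theta)+\nabla y_\theta):\ x\text{ on }F,\ \partial x=0,\ |x_e|\le u_e\}.$$
The coefficients have absolute value at most $1$. Rounding them to $O(\log m)$ bits changes the maximum by less than $\varepsilon$. We can therefore use (F4) to raise a signal when $\mathrm{opt}_F(\theta)+\mu(\theta)\le2\varepsilon$, and never while this sum exceeds $4\varepsilon$.

The seminorm $\mathrm{opt}_F+\mu$ is at most $2C$. So if there is no signal, it is at least $\varepsilon C$ everywhere. Together with (4), this is the required upper bound on $C$.

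On a signal for $\theta$, apply Lemma 1 to $F$ until $y=Ya(\theta)$ satisfies $\|a(\theta)+\nabla y\|_F\le1/4$. Each attempt succeeds with probability at least $1/2$. Choose $i$ with $|\beta_i|N_i\ge1/2$, replace $(\theta^i,y^i,N_i)$ by $(\theta,y,1/4)$, and restart the monitoring.

Suppose that $\mu_1\mu_2>0$. Each replacement at least halves $N_1N_2/|\det(\theta^1,\theta^2)|$. Since $N_i\ge\mu(\theta^i)$, this quantity never falls below $\mu_1\mu_2/(120\gamma^2M)^2$. So there are $O(\log m)$ replacements.

If $\mu_1=0<\mu_2$, only $\theta^2$ is ever replaced, and the same argument applies to $N_2/|\det(\theta^1,\theta^2)|$. The case $\mu_2=0<\mu_1$ is symmetric. If both vanish, then $C=0$. ∎

### 4.3 Cuts under deletions

We need a hierarchy of partitions that only refines as edges are deleted. The construction follows the expander hierarchies of [5, 10] and the method of Hua et al. [12]. We prove the form that we use.

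Put $\Lambda=2^{\lceil\log^{3/4}m\rceil}$. Consider a graph without capacities in which each vertex $v$ holds $d(v)\ge\deg v$ *tokens*. The vertices are partitioned into *clusters*, initially one. A *batch* acts inside one cluster. It may insert and delete edges, add tokens, and split vertices, dividing their edges and tokens. We may split clusters, but for each edge so cut we must add $\Lambda$ extra tokens at both ends.

**LEMMA 4** Suppose that at most $N\le m^{O(1)}$ edges and $N$ tokens are ever supplied. We can keep all clusters $\psi$-expanding, where $\psi=\Lambda^{-1}2^{-O(\sqrt{\log m})}$, splitting only the cluster of the current batch. At most $N/\Lambda$ edges are ever cut. The total time is $Nm^{o(1)}$, apart from constant time per vertex split.

**PROOF** Let $\phi=\Theta(1/(\Lambda\log m))$, with a small constant. Let $\psi_0\le\phi$ be such that (F5) with $\varepsilon=\phi/100$ gives $3\psi_0$-expanding sets. We take $\phi$ and $\psi_0$ to be powers of two. Put $L=\lceil\sqrt{\log m}\rceil$, $\psi_l=\psi_0/8^l$ and $\psi=\psi_L$. Write $e(S,S')$ for the number of edges between two sets.

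*Restarts.* To restart a cluster $A$, apply (F5) to it. If no resulting set has volume above $0.99\,d(A)$, split $A$ into these sets and restart each. Otherwise leave $A$ whole, and let $A'$ be the large set.

In the second case, record the volumes as $d^0$ and put $d_0=d(A)$. Vertices created later have $d^0=0$. Call $S$ *small* if $d^0(S)\le2d_0/3$. An *$l$-certificate* is a vector $b\ge0$ on $A$ with
$$e(S,A\setminus S)+b(S)\ge\psi_l\,d(S)\quad\text{for all small }S.$$
We keep an $l$-certificate $b_l$ for each $0\le l\le L$. Initially $b_l$ equals $\psi_ld$ outside $A'$ and $0$ on $A'$. This is valid because a small $S$ satisfies $d(A'\setminus S)\ge d(A'\cap S)/3$.

When an edge disappears from the cluster, add $1$ to every $b_l$ at its ends. When a vertex receives a token, add $1$ there. To split a vertex, move the side with fewer tokens to a new vertex and apply these two rules. The certificates remain valid.

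Count the deleted edges, the added or moved tokens, and the volume split off from $A$. Restart as soon as this count exceeds $\psi d_0/100$. Until then, every set with $d(S)\le d(A)/2$ is small, and $b_l(A)\le\psi_ld_0/25$. In particular, $A$ is $\psi$-expanding whenever $b_L=0$.

*Repairs.* Let $b$ be one of the $l$-certificates, with $l<L$. In time $b(A)m^{o(1)}$ we find a possibly empty set $W$ with the following properties: $d(W)\le d(A)/2$, $e(W,A\setminus W)\le\phi\,d(W)$, and $0$ is an $(l+1)$-certificate for $A\setminus W$.

The first step is the trimming procedure of Saranurak and Wang [22]. Put $c=2/\psi_l$. Place $cb(v)$ units of flow at each $v$, let each edge carry at most $c$ units either way, and start all heights at $0$. A vertex holding more than $d(v)$ units pushes one unit along an unsaturated edge to a vertex whose height is one less. If it cannot, its height rises by one. Thus vertices of positive height hold at least $d(v)$ units, and edges that descend two or more heights are saturated.

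Let $B_j$ be the set of vertices of height at least $j$. When some height reaches a suitable bound $O(c\log m)$, there is a $j\ge1$ with $B_j\neq\emptyset$ and $d(B_j\setminus B_{j+1})\le d(B_j)/(4c)$. Otherwise these volumes would grow geometrically beyond $d(A)$.

Set $B_j$ aside. Give new units to its neighbors so that each edge leaving $B_j$ has delivered exactly $c$ units. This removes at least $d(B_j)$ units and adds at most $d(B_j)/2$. Continue until no remaining vertex holds more than $d(v)$.

Let $P$ be the union of the sets put aside, and let $Q=A\setminus P$. The vertices that ever have positive height, which include $P$, have total volume at most $2cb(A)\le0.16\,d_0$. At each height such a vertex pushes at most $2c$ units along each edge. This gives the time bound. The final flow shows that
$$b(S)+e(S,P)\le\psi_ld(S)/2+e(S,Q\setminus S)\quad\text{for }S\subseteq Q.$$
Combining this with the certificate, we get for every small $S\subseteq Q$
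$$\psi_ld(S)\le4e(S,Q\setminus S),\qquad e(S,P)\le3e(S,Q\setminus S).\tag{5}$$

Next use (F3) to find $W\subseteq P$ that minimizes $e(W,A\setminus W)-\phi\,d(W)$. The minimum is at most $0$, so the first two properties hold. Let $S\subseteq A\setminus W$ be small, and let $k$ be the number of edges leaving it inside $A\setminus W$. Minimality of $W$ and (5) give
$$\phi\,d(S\cap P)\le k+e(S\cap P,S\cap Q)\le4k,\qquad\psi_ld(S\cap Q)\le4k.$$
So $k\ge\psi_ld(S)/8$, which is the third property.

*Schedule.* While $b_L\ne0$, let $l$ be the least index in $1,\dots,L-1$ with $b_l(A)>N^{1-l/L}$, or $L$ if there is none. Repair using $b_{l-1}$. Split off $W$ and set $b_l,\dots,b_L$ to zero. Then add the extra tokens and restart $W$.

By the choice of $l$, a repair costs $b_l(A)m^{o(1)}$. We charge this to the amount erased from $b_l$.

*Totals.* Let $\Xi=\sum_Ad(A)\log_2d(A)$. A new token raises $\Xi$ by $O(\log m)$. Splitting off $W$ lowers it by at least $d(W)$, and a split at a restart lowers it by at least $d(A)/100$. In both cases the number of edges cut is at most $\phi$ times the decrease.

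The total number $N'$ of cut edges thus satisfies $N'\le O(\phi\log m)(N+2\Lambda N')$. Our choice of $\phi$ gives $N'\le N/\Lambda$.

The same potential bounds the total volume split off by $O(N\log m)$. Taken over vertices, it gives the same bound on the number of moved tokens. Each restart is paid for, up to a factor $m^{o(1)}$, by its triggering count or by the split that created the cluster. So the restarts, and all additions to the certificates, total $Nm^{o(1)}$. ∎

**LEMMA 5** Let a graph $F$ of size $M$, with capacities, undergo edge deletions. In total time $Mm^{o(1)}$ we can maintain vertex partitions $\mathcal P_0,\dots,\mathcal P_r$, with $r=O(\log^{1/4}m)$, that have the following properties.

(a) $\mathcal P_0$ consists of singletons. For $j<r$, each $S\in\mathcal P_j$ lies in a part $S^+\in\mathcal P_{j+1}$. No edge joins two parts of $\mathcal P_r$.

(b) Parts only split, and a deletion splits only parts that contain an end of the deleted edge.

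(c) Every potential $y$ extends from the singletons to all parts so that
$$\sum_{j<r}\sum_{S\in\mathcal P_j}u(\delta S)\,|y(S)-y(S^+)|\le\gamma\|\nabla y\|.$$

**PROOF** Let $\Omega_0$ be the total capacity. Put $\Omega_j=(7/\Lambda)^j\Omega_0$ and $\sigma_j=\Omega_j/(M\Lambda)$. We show inductively that the edges that ever join two parts of $\mathcal P_j$ have total capacity at most $\Omega_j$.

Apply Lemma 4 to a graph whose vertices are the parts of $\mathcal P_j$. An edge between two parts with $u_e\ge\sigma_j$ contributes $\lceil u_e/\sigma_j\rceil$ parallel copies, each with one token at each end. A lighter edge contributes only $\Lambda$ tokens at each end. Tokens belong to the original vertices, which determines how a split divides them. The clusters form $\mathcal P_{j+1}$.

New edges appear only between pieces of one part, and hence inside one cluster. We may take $N=6M\Lambda$, so at most $6M$ copies are cut. Together with the light edges, they account for capacity at most $7M\sigma_j=\Omega_{j+1}$. We stop when $\Omega_r<1$. This gives (a) and (b).

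The parts and their boundary edges are kept in balanced search trees. At a split we traverse both sides alternately and move the smaller one. This costs $M\log^{O(1)}m$ in total.

For (c), let the value of a cluster be a $d$-weighted median of the values of its members. Let $E_j$ be the norm of $\nabla y$ with $\mathcal P_j$ contracted. Applying expansion to the level sets of $y$ gives
$$\sum_{S\in\mathcal P_j}\sigma_jd(S)\,|y(S)-y(S^+)|\le2E_j/\psi.$$
We have $u(\delta S)\le\sigma_jd(S)$, so level $j$ contributes at most $2E_j/\psi$ to the sum in (c).

The edges from $S$ that leave $S^+$ have capacity at most $\sigma_jd(S)/\Lambda$. Hence $E_{j+1}\le(1+2/(\psi\Lambda))E_j$. The sum in (c) is therefore at most $(2r/\psi)\,2^{O(r\sqrt{\log m})}E_0\le\gamma E_0$. ∎

### 4.4 Proof of Theorem 1

We maintain graphs $H_0,\dots,H_h$, each with capacities, labels $a_i$ and masses $\omega_i$. The input graph is $H_0$. Put $\tau_i=\lceil m^{1-(i+1)/h}\rceil$ for $i<h$, and $\tau_h=0$. A change of capacity counts as a deletion and an insertion.

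*Construction.* To build level $i$, apply Lemma 3 to $H_i$ with $\tau=\tau_i$. If necessary, first pad the graph to $m^{1/h}$ edges with isolated edges of label $0$. This gives a set $X_i$, potentials $y_{i,\theta}$ and a seminorm $C_i$. Run Lemma 5 on $F_i=H_i-X_i$.

Edges inserted later join $X_i$. Vertices inserted later are isolated in $F_i$ and have potential $0$. Note that $X_h$ is empty.

A *terminal* is an end of an edge that has belonged to $X_i$ since the level was built. A part is *marked* if it contains a terminal. We define $H_{i+1}$ as follows.

* Its vertices are the marked parts of all the partitions.
* Each marked $S$ with $u(\delta S)>0$ in $F_i$ has an edge from $S^+$ to $S$, with that capacity and label $0$.
* The edges of $X_i$ join the corresponding singletons. They keep their capacities and have labels $a_{i+1}(\theta)=a_i(\theta)+\nabla y_{i,\theta}$.
* The mass of a marked part is the total mass of the vertices for which it is the lowest marked part.

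We rebuild level $i$ and all later levels when $H_i$ has received more than $\tau_i$ updates. We rebuild the later levels whenever the fit at level $i$ changes. Total capacity grows by a factor $O(r)$ per level, so it stays polynomial.

*Lifting.* Map edge vectors of $H_{i+1}$ linearly to edge vectors of $H_i$. An edge of $X_i$ maps to itself, and the edge from $S^+$ to $S$ maps to $\nabla\mathbf 1_S$ restricted to $F_i$. This map does not increase norms.

Given a potential $y$ on $H_{i+1}$, let $\hat y(v)$ be its value at the lowest marked part containing $v$, or $0$ if there is none. By telescoping, $\nabla y$ lifts to $\nabla\hat y$. Also $\omega_i\cdot\hat y=\omega_{i+1}\cdot y$.

Samples lift as well. Suppose that a sample has value $\xi$ on the edge from $S^+$ to $S$. Choose an edge $e$ of $\delta S$ in $F_i$ with probability $u_e/u(\delta S)$, and give it the value $\xi\,(\nabla\mathbf 1_S)_e\,u(\delta S)/u_e$.

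*The fit.* Let $y_\theta$ be the sum of the $y_{i,\theta}$, lifted to $H_0$, and put $C=\sum_iC_i$. Then $\omega\cdot y_\theta=\sum_i\omega_i\cdot y_{i,\theta}$, which we maintain directly.

The vector $a(\theta)+\nabla y_\theta$ is the sum of the lifts of the residuals on the graphs $F_i$. So its norm is at most $C(\theta)$.

To sample it, choose one of the terms $|\beta|N$ of $C(\theta)$ with probability proportional to its value. Let $z$ be the residual of the corresponding basis vector in Lemma 3. Choose an edge $e$ with probability $u_e|z_e|/N$, and no edge with the remaining probability. Give $e$ the value $\mathrm{sign}(\beta z_e)/u_e$, and lift.

For the upper bound on $C$, fix $\theta$ and let $y$ attain $\mathrm{opt}_{H_i}(\theta)$. On $F_i$, the gradient of $y-y_{i,\theta}$ has norm at most $\mathrm{opt}_{H_i}(\theta)+C_i(\theta)$. Extend this potential by Lemma 5(c) and use it on $H_{i+1}$. Its residuals on $X_i$ are those of $y$. Since $C_i\le200\gamma\,\mathrm{opt}_{H_i}$, we obtain
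$$\mathrm{opt}_{H_{i+1}}(\theta)\le O(\gamma^2)\,\mathrm{opt}_{H_i}(\theta).$$
Thus $C\le K\,\mathrm{opt}$ for a suitable $K=\gamma^{O(h)}$.

*The balance test.* At every level, we keep a list of the unmarked parts $S$ with $|\omega_i(S)|>u(\delta S)/K^2$. No edge of $X_i$ touches such a part. Its boundary is nonempty, since otherwise $\mathbf 1_S$ would lift to a potential with zero gradient and nonzero inner product with $\omega$.

If some list is nonempty, we take one of its parts, sample $\pm\nabla\mathbf 1_S$ with the sign of $\omega_i(S)$ and the bound $u(\delta S)$, and lift.

Otherwise, let $y$ be any potential on $H_i$, extended by Lemma 5(c). Then
$$\omega_i\cdot y=\sum_{j<r}\sum_{S\in\mathcal P_j}\omega_i(S)\big(y(S)-y(S^+)\big)+\sum_{S\in\mathcal P_r}\omega_i(S)\,y(S).$$
Unmarked parts of $\mathcal P_r$ have mass zero. The other unmarked parts contribute at most $\gamma\|\nabla y\|/K^2$ in absolute value. The marked parts contribute $\omega_{i+1}\cdot y$, and the norm of $\nabla y$ on $H_{i+1}$ is at most $\gamma\|\nabla y\|$. Induction gives
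$$|\omega\cdot y|\le(h+1)\gamma^{h+1}\|\nabla y\|/K^2\quad\text{on }H_0.$$
This is the required certificate if $K\ge8(h+1)\gamma^{h+1}$, allowing for the rounding of capacities.

*Time.* Between two rebuilds, a level $i<h$ has $\tau_im^{o(1)}$ terminals. So $H_{i+1}$ has size $\tau_im^{o(1)}$.

We claim that $H_{i+1}$ also receives only $\tau_im^{o(1)}$ updates in this period. By Lemma 5(b), an update of $H_i$ affects $O(r)$ existing parts. When a marked part splits, the piece with the most terminals keeps its vertex in $H_{i+1}$. The other marked pieces, and the edges and masses of their marked children, are charged to their terminals. By the smaller-half argument, the total charge is $O(r\log m)$ per terminal. This proves the claim.

Let $n_i$ be the number of builds of level $i$. We have $n_0\le1+T/\tau_0$. The fit changes $O(\log m)$ times per build, so the claim gives
$$n_{i+1}\max(1,\tau_{i+1})\le n_i\tau_i\,m^{o(1)}.$$
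Building and maintaining level $i$ takes expected time $\max(1,\tau_i)\,m^{1/h+o(1)}$ per build. The total is therefore $(m+T)m^{1/h+o(1)}$. A union bound over the calls to Lemma 3 gives the failure probability. ∎

We can now bound the running time of the whole algorithm.

**THEOREM 4** Let $G$ have $m$ arcs with arbitrary real weights and sizes. Suppose that it has a directed cycle and that every directed cycle has positive size. A randomized algorithm finds a maximum density cycle with high probability, using $m^{1+o(1)}$ arithmetic operations and comparisons.

**PROOF** Fix $h$. We have $T_0=m^{1+o(1)}$, so by Theorem 1 the first $T_0$ iterations take expected time $m^{1+1/h+o(1)}$. Abort a run after $T_0$ iterations, or after ten times this time bound. By Theorem 3, a run succeeds with probability at least $4/5-o(1)$.

Make $O(\log m)$ runs and return the densest cycle found. The bound holds for every fixed $h$, so letting $h$ grow sufficiently slowly gives $m^{1+o(1)}$. ∎

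## 5. Generalization to flows and assignments

Consider a network with capacities and demands. We define the density of a feasible flow $x$ to be
$$\frac{w_0+w\cdot x}{t_0+t\cdot x}.$$

**THEOREM 5** Let a feasible network with $m$ arcs have integer capacities and demands of absolute value $m^{O(1)}$. Let $w_0,t_0,w,t$ be arbitrary reals such that the denominator is positive on all feasible flows. A randomized algorithm finds an integral flow of maximum density with high probability, using $m^{1+o(1)}$ arithmetic operations and comparisons.

**PROOF** First remove the capacities. Replace an arc $(i,j)$ of capacity $c$ by a new vertex with supply $c$ and two outgoing arcs. One goes to $j$ and has the old label. The other goes to $i$ and has label $0$. Increase the demand at $i$ by $c$. Represent $t_0$ and $w_0$ by an isolated arc that must carry one unit.

The feasible flows now form the integral polytope $\{x\ge0:\partial x=b\}$. The maximum density $D$ is attained at a vertex $x^*$. Its entries are integers, bounded by a known $B=m^{O(1)}$. The minimum of $(Dt-w)\cdot x$ over the polytope is $0$, so linear programming duality gives a potential $y^*$ satisfying (2).

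We make three changes to the algorithm.

* The masses are $\omega=\partial u-b$.
* The initial value and the lower limit of each slack are $1/B$.
* At the end we return any integral feasible flow on the live arcs, found by (F3).

Identity (1) now holds for every feasible $x$ on the live arcs. While the support of $x^*$ is live, the masses sum to zero on each component. The proof of Theorem 2 uses only (1), (2), $x^*\cdot a(\theta^*)=0$ and $t\cdot x^*>0$. It therefore applies with feasible flows in place of cycles.

In the proof of Theorem 3, the bound on $\Phi_0$ is unchanged. Raising a slack to $1/B$ does not increase $\Phi$, since $x^*_e\le B$. Deleting an arc with $x^*_e>0$ still forces $\Phi\ge m^2$, since $x^*$ is integral. The proof of Theorem 4 now gives the result. ∎

In particular, the same bound holds for the fractional assignment problem, and for a best ratio path between two vertices of an acyclic graph, whenever the denominator is positive on all solutions. Real weights and sizes on the vertices of a cycle are handled by adding them to the outgoing arcs.

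## 6. Conclusion

For cycles, and for flows with polynomially bounded integer capacities and demands, a real ratio objective with positive denominator can be optimized in almost-linear time. An approximate fit of the labels is enough to produce a guess that is safe and that makes progress. The algorithm is randomized, and we do not know a deterministic one with the same bound. The argument does not cover real capacities, because the deletion rule needs the nonzero entries of $x^*$ to lie in a polynomial range.
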